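# A Short Proof of the Normal Approximation for the Graph Kernel Stein Statistic in Inhomogeneous Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fit of an inhomogeneous random graph model (IRG) to a single observed network can be tested with the graph kernel Stein statistic IRG-gKSS. For product kernels, the main theorem of Fatima and Reinert (2026) bounds the Wasserstein distance between the standardised squared statistic and the normal distribution. Here we prove this theorem in about a page. The statistic is a sum of independent random variables plus an orthogonal remainder, so no local dependence argument is needed. The proof applies whenever the statistic has positive variance, covers sparse networks, and gives an explicit constant.

## 1 INTRODUCTION

Many network models, among them stochastic blockmodels with known groups, place edges independently but with unequal probabilities. To test such a model from one observed network, Fatima and Reinert (2026) introduced the statistic IRG-gKSS, building on the test of Xu and Reinert (2021) for exponential random graphs. Their main theoretical result, Theorem 5.2, concerns the standardised square $W$ of this statistic for a product kernel $K$. It states that

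$$\|\mathcal L(W)-\mathcal L(Z)\|_1\le \frac{C_1}{\sqrt N}\left(\frac N{N_0}\right)^3. \tag{1}$$

Here $Z$ is standard normal, $N$ is the number of vertex pairs, and $N_0$ counts the pairs whose edge probability is neither 0 nor 1. The explicit constant $C_1$ depends on the edge probabilities and on $K$, but not on $N$. How much machinery does (1) require?

We know of two earlier arguments: that of Xu and Reinert (2021, Theorem 2) for equal edge probabilities, and its extension by Fatima and Reinert (2026). The survey by Barbour et al. (2026) reports the result without a further proof. Both arguments treat the statistic as a sum of $N^2$ locally dependent terms and apply Theorem 4.13 of Chen et al. (2011). This calls for a case-by-case calculation of covariances, third moment estimates over dependency neighbourhoods, and a bound on a fourfold sum of covariances.

We use the projection method of Hoeffding (1948) instead; see Chen and Shao (2007) for general error bounds for linear statistics with a small remainder. The linear part is handled by the standard Stein argument for independent summands, which we write out. It is the two-point case of the zero bias argument (Goldstein and Reinert, 1997; Goldstein, 2010). These tools are classical, and the factorisation of the off-diagonal terms in Proposition 3.2 already appears in Fatima and Reinert (2026). What we add is that the coefficients $c_s$ of the projection agree up to a factor of 2, and that their common size also controls the remainder.

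This note makes three contributions.

1. We prove (1) using only one outside result, the classical smoothness bound for the normal Stein equation.
2. We lower the exponent of $N/N_0$ from $3$ to $1/2$, and obtain the optimal order for equal edge probabilities and equal kernel factors.
3. We supply a valid constant. Our $C_1$ differs from the expression in the supplement of Fatima and Reinert (2026), and it must, since that expression fails in simple examples; see Supplementary Material (Supp. Mat.) Section B.

## 2 BACKGROUND

### 2.1 Inhomogeneous Random Graph Models

Let $E$ be the set of the $N=\binom n2$ pairs of $n$ vertices, listed in any fixed order. We identify a graph with its edge indicators $\mathbf x\in\{0,1\}^E$. We write $\mathbf X\sim\mathrm{IRG}(\mathbf p)$ if the $X_s$ are independent with $\mathbb P(X_s=1)=p_s$, and we put

$$v_s=p_s(1-p_s),\qquad E_0=\{s\in E:v_s>0\},\qquad N_0=|E_0|.$$

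### 2.2 Stein's Method

The Wasserstein distance $\|\mathcal L(U)-\mathcal L(Z)\|_1$ is the supremum of $|\mathbb Eg(U)-\mathbb Eg(Z)|$ over 1-Lipschitz functions $g$. For each such $g$, the equation of Stein (1972),

$$f'(z)-zf(z)=g(z)-\mathbb Eg(Z), \tag{2}$$

has a solution $f$ whose derivative is 2-Lipschitz (Chen et al., 2011, Lemma 2.4). By Taylor's formula, this solution satisfies

$$|f(z+u)-f(z)-uf'(z)|\le u^2\qquad\text{for all }z,u\in\mathbb R. \tag{3}$$

### 2.3 The Graph Kernel Stein Statistic

Let $\mathbf x^{(s,i)}$ be $\mathbf x$ with coordinate $s$ set to $i$, and let

$$\mathcal A^{(s)}F(\mathbf x)=p_s\big(F(\mathbf x^{(s,1)})-F(\mathbf x)\big)+(1-p_s)\big(F(\mathbf x^{(s,0)})-F(\mathbf x)\big).$$

Given a reproducing kernel Hilbert space on $\{0,1\}^E$ with kernel $K$, the statistic of Fatima and Reinert (2026) is

$$T(\mathbf x):=\text{IRG-gKSS}^2(\mathbf p;\mathbf x)=\frac1{N^2}\sum_{s,t\in E}h_{\mathbf x}(s,t),\qquad h_{\mathbf x}(s,t)=\big\langle\mathcal A^{(s)}K(\mathbf x,\cdot),\mathcal A^{(t)}K(\mathbf x,\cdot)\big\rangle,$$

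where the operators act on the argument $\mathbf x$.

## 3 A CLOSED FORM FOR THE STATISTIC

**Assumption 3.1.** The kernel is $K(\mathbf x,\mathbf y)=\prod_{s\in E}l_s(x_s,y_s)$, where each $l_s$ is a positive semidefinite kernel on $\{0,1\}$ with $l_s(0,0)=l_s(1,1)=1$.

This is part of Assumption 5.1 in Fatima and Reinert (2026); we do not need the rest. We set

$$d_s=1-l_s(0,1).$$

By the Cauchy–Schwarz inequality, $0\le d_s\le2$. Under their full assumption, also $d_s>0$.

**Proposition 3.2.** *Under Assumption 3.1, with $y_s=d_s|x_s-p_s|$,*

$$\frac{N^2}{2}\,T(\mathbf x)=\sum_{s<t}y_sy_t+\sum_s y_s-\sum_s d_sv_s. \tag{4}$$

*Proof.* Let $\mathbf x^s$ be $\mathbf x$ with coordinate $s$ flipped, and let $a_s=|x_s-p_s|$. Then $\mathcal A^{(s)}F(\mathbf x)=a_s(F(\mathbf x^s)-F(\mathbf x))$, so the reproducing property gives

$$h_{\mathbf x}(s,t)=a_sa_t\big\{K(\mathbf x^s,\mathbf x^t)-K(\mathbf x^s,\mathbf x)-K(\mathbf x,\mathbf x^t)+K(\mathbf x,\mathbf x)\big\}.$$

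For $s\ne t$ the braces equal $(1-d_s)(1-d_t)-(1-d_s)-(1-d_t)+1=d_sd_t$, so $h_{\mathbf x}(s,t)=y_sy_t$. For $s=t$ they equal $2d_s$. As $a_s\in\{p_s,1-p_s\}$, we have $a_s^2=a_s-v_s$, so $h_{\mathbf x}(s,s)=2y_s-2d_sv_s$. Summing gives (4). $\square$

## 4 THEORETICAL PROPERTIES

Since $|x_s-p_s|=p_s+(1-2p_s)x_s$, each $y_s$ is an affine function of $x_s$. Our bound is expressed through the slopes of these functions. Let

$$b_s=d_s(1-2p_s),\qquad b=\max_{s\in E_0}|b_s|,\qquad \tau^2=\sum_{s\in E_0}b_s^2v_s.$$

**Theorem 4.1.** *Let Assumption 3.1 hold and let $\mathbf X\sim\mathrm{IRG}(\mathbf p)$. Let $T(\mathbf X)$ have mean $\mu$ and variance $\sigma^2>0$, and set $W=(T(\mathbf X)-\mu)/\sigma$. Then $\tau>0$ and*

$$\|\mathcal L(W)-\mathcal L(Z)\|_1\le\frac{3b}{\tau}=\frac{C_1}{\sqrt N}\left(\frac N{N_0}\right)^{1/2},\qquad\text{where}\quad C_1=3b\,\Big(\frac1{N_0}\sum_{s\in E_0}b_s^2v_s\Big)^{-1/2}. \tag{5}$$

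*In particular, (1) holds.*

The condition $\sigma^2>0$ only says that $W$ is defined.

**Remark 4.2.**

1. The constant $C_1$ is built from a maximum and an average. It therefore depends only on the empirical distribution of $(p_s,d_s)$ over $E_0$, and not on $N$. Let $d_{\min},d_{\max},v_{\min},v_{\max}$ be the extreme values of $d_s$ and $v_s$ on $E_0$. If $d_{\min}>0$ and a proportion at least $\theta>0$ of the pairs in $E_0$ have $|1-2p_s|\ge\delta>0$, then keeping only these pairs in the average gives
$$C_1\le\frac{3d_{\max}}{d_{\min}\,\delta\sqrt{\theta\, v_{\min}}}. \tag{6}$$
If no $p_s$ equals $1/2$, we may take $\theta=1$ and $\delta=\sqrt{1-4v_{\max}}$. Some dependence on the distance of the $p_s$ from $1/2$ is unavoidable; see Supp. Mat. Section B.

2. Suppose that the $p_s$, $s\in E_0$, lie between two fixed positive multiples of $p(n)\to0$, and that $d_{\max}/d_{\min}$ is bounded. By (6), the bound (5) is $O\big((N_0\,p(n))^{-1/2}\big)$. When $N_0$ is of order $N$, it tends to zero throughout the sparse range $p(n)\gg n^{-2}$ stated in Remark 5.3 of Fatima and Reinert (2026).

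3. The bound (5) is at most $27/(N\sigma)$. The proof also applies when $\mathbf X$ follows an IRG model other than the one being tested, as is needed for power calculations. Both statements are proved in Supp. Mat. Section A.

*Proof of Theorem 4.1.*

**Step 1: Projection.** Write $d_s|X_s-p_s|=m_s+\xi_s$, where

$$m_s=2d_sv_s\in[0,1],\qquad \xi_s=b_s(X_s-p_s).$$

The $\xi_s$ are independent and centred, with $\sum_s\mathbb E\xi_s^2=\tau^2$. Put $m=\sum_sm_s$ and $c_s=1+m-m_s$. Expanding (4) and subtracting the mean gives

$$\frac{N^2}2\big(T(\mathbf X)-\mu\big)=L+Q,\qquad L=\sum_sc_s\xi_s,\qquad Q=\sum_{s<t}\xi_s\xi_t. \tag{7}$$

In particular, $\sigma>0$ forces $\tau>0$.

Let $c=(1+m)/2$. Since $0\le m_s\le\min(1,m)\le c$ and $|b_s|\le d_s$, we have

$$c\le c_s\le2c,\qquad\qquad \tau^2\le b\sum_sd_sv_s=\frac{bm}2\le bc. \tag{8}$$

By independence, the variables $\xi_s$ and $\xi_s\xi_t$, $s<t$, are pairwise orthogonal. Hence

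$$\mathbb E[LQ]=0,\qquad\lambda^2:=\mathbb EL^2\ge c^2\tau^2,\qquad\mathbb EQ^2=\sum_{s<t}\mathbb E\xi_s^2\,\mathbb E\xi_t^2\le\tau^4\le b^2c^2. \tag{9}$$

**Step 2: The remainder.** Let $U=L/\lambda$ and $r=(\mathbb EQ^2)^{1/2}/\lambda$. By (9), $r\le b/\tau$ and $W=(L+Q)/(\lambda\sqrt{1+r^2})$. Both $W$ and $U$ have second moment 1, so

$$\mathbb E(W-U)^2=2-2\,\mathbb E[WU]=2-\frac2{\sqrt{1+r^2}}\le r^2,$$

where we used $(1+r^2)^{-1/2}\ge1-r^2/2$. Thus

$$\|\mathcal L(W)-\mathcal L(U)\|_1\le\mathbb E|W-U|\le b/\tau.$$

**Step 3: The linear part.** We have $U=\sum_sw_s(X_s-p_s)$, with $w_s=c_sb_s/\lambda$ and $\sum_sw_s^2v_s=1$. By (8) and (9), $|w_s|\le2b/\tau$ for $s\in E_0$.

Let $g$ be 1-Lipschitz and let $f$ satisfy (2) and (3). The variable $U_s=U-w_sX_s$ is independent of $X_s$, so

$$\mathbb E[(X_s-p_s)f(U)]=v_s\,\mathbb E[f(U_s+w_s)-f(U_s)].$$

As $U$ equals either $U_s$ or $U_s+w_s$, inequality (3) shows that $f(U_s+w_s)-f(U_s)$ is within $w_s^2$ of $w_sf'(U)$. Multiplying by $w_s$ and summing over $s$ gives

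$$|\mathbb Eg(U)-\mathbb Eg(Z)|=\big|\mathbb E[Uf(U)]-\mathbb Ef'(U)\big|\le\sum_{s\in E_0}|w_s|^3v_s\le\frac{2b}\tau.$$

Hence $\|\mathcal L(U)-\mathcal L(Z)\|_1\le2b/\tau$. Adding the bound of Step 2 proves (5), and (1) follows because $N_0\le N$. $\square$

## 5 CONCLUSION

For a product kernel, IRG-gKSS$^2$ is an explicit quadratic polynomial in independent variables. The two elementary estimates in (8) then give its normal approximation, for dense and sparse networks alike.

Like the original theorem, Theorem 4.1 is restricted to product kernels. It does not cover the Weisfeiler–Lehman and graphlet kernels used in the experiments of Fatima and Reinert (2026). Whether the linear projection dominates for those kernels is a question for future work.

## References

Barbour, A. D., Fischer, A. and Reinert, G. (2026). Stein's method in network analysis. arXiv:2606.03442.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

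Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13:581–599.

Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm*, 121.

Fatima, A. and Reinert, G. (2026). A pure hypothesis test for inhomogeneous random graph models based on a kernelised Stein discrepancy. *AISTATS*, PMLR 300:1225–1233. Numbering follows arXiv:2505.21580.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38:1672–1689.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7:935–952.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 2:583–602.

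Xu, W. and Reinert, G. (2021). A Stein goodness-of-fit test for exponential random graph models. *AISTATS*, PMLR 130:415–423.

---

# Supplementary Material

The proof of Theorem 4.1 uses nothing from this supplement, which justifies the side remarks of the main text.

## A DETAILS FOR REMARK 4.2

### A.1 A Bound in Terms of the Variance

By (8) and $b\le2$, we have $\tau^2\le m\le c^2$. Hence (7)–(9) give

$$\tfrac14N^4\sigma^2=\lambda^2+\mathbb EQ^2\le4c^2\tau^2+\tau^4\le5c^2\tau^2.$$

As $c\le(1+N)/2\le N$, it follows that

$$\frac{3b}\tau\le\frac{6\sqrt5\,bc}{N^2\sigma}\le\frac{27}{N\sigma}.$$

### A.2 Alternatives with Independent Edges

Let $T$ be computed from $\mathbf p$, but let $\mathbf X\sim\mathrm{IRG}(\mathbf q)$. Suppose that $T(\mathbf X)$ has positive variance, and let $W$ be its standardisation under $\mathbf q$. Keep $b_s=d_s(1-2p_s)$, put $u_s=q_s(1-q_s)$, and redefine

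$$b=\max_{s:\,u_s>0}|b_s|,\qquad\tau^2=\sum_sb_s^2u_s.$$

We claim that $\|\mathcal L(W)-\mathcal L(Z)\|_1\le6b/\tau$.

Identity (4) is deterministic, so (7) holds with

$$\xi_s=b_s(X_s-q_s),\qquad m_s=d_s\{(1-p_s)q_s+p_s(1-q_s)\}.$$

The braces contain a convex combination of $q_s$ and $1-q_s$, so $d_su_s\le m_s\le2$. With $m=\sum_s m_s$, now take $c=(1+m)/3$. Then $m_s\le\min(2,m)\le2c$, and (8) becomes

$$c\le c_s\le3c,\qquad\tau^2\le bm\le3bc.$$

Thus $r\le 3b/\tau$, and $|w_s|\le 3b/\tau$ whenever $u_s>0$. Steps 2 and 3, with $(q_s,u_s)$ in place of $(p_s,v_s)$, each contribute at most $3b/\tau$, which proves the claim.

## B SHARPNESS AND THE FORM OF THE CONSTANT

### B.1 A Matching Lower Bound

Discreteness limits the rate in the mean central limit theorem (Esseen, 1958). The same effect shows that (5) has the right order.

**Proposition B.1.** *Let $p_s=p\notin\{0,\frac12,1\}$ and $d_s=d>0$ for all $s$, and put $v=p(1-p)$. Then*

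$$\frac1{12\sqrt{Nv}+3}\le\|\mathcal L(W)-\mathcal L(Z)\|_1\le\frac3{\sqrt{Nv}}.$$

*Proof.* Here $\tau>0$, so $\sigma>0$ by (7) and (9), and the upper bound is (5).

By (4), $W$ is a function of the number of edges. By Chebyshev's inequality, this number is within $2\sqrt{Nv}$ of its mean with probability at least $3/4$. So there is a set $A$ of at most $k=4\sqrt{Nv}+1$ points with $\mathbb P(W\in A)\ge3/4$.

The function $g(z)=\max\{0,k^{-1}-\operatorname{dist}(z,A)\}$ is 1-Lipschitz, and its integral is at most $|A|k^{-2}\le k^{-1}$. Hence

$$\mathbb Eg(W)-\mathbb Eg(Z)\ge\frac3{4k}-\frac1{k\sqrt{2\pi}}\ge\frac1{3k}.\qquad\square$$

### B.2 Comparison with the Earlier Constant

Section A of the supplement of Fatima and Reinert (2026) refines (1) by a lower bound on $\sigma^2$ and a formula for the constant. Neither holds as printed. In both examples below, $d_s=d>0$ for all $s$, and $N_0=N$.

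**The variance bound.** In our notation it reads $\sigma^2\ge32N_0^3N^{-4}d_{\min}^4v_{\min}^3$. This omits the factors $(1-2p_s)^2$: if every $p_s=1/2$, then (7) gives $\sigma=0$.

Excluding that one case is not enough. Let $p_t=1/4$ for one pair $t$, and let $p_s=1/2$ for all other pairs. By (7), $W=(4X_t-1)/\sqrt3$ for every $N$, so the distance to the normal distribution does not tend to zero. Thus no constant determined by the kernel factors, $v_{\min}$ and $v_{\max}$ alone can serve in (1) for all $\mathbf p$.

**The formula for the constant.** Let $p_s=p\notin\{0,\frac12,1\}$ be fixed, and put $v=p(1-p)$. Then $c_s\ge m=2Ndv$, and so

$$N\sigma^2\ge4\lambda^2/N^3\ge16d^4v^3(1-2p)^2.$$

The printed constant therefore equals

$$16\sqrt{\frac2\pi}\,\frac{d^4v^4}{N\sigma^2}+O(N^{-1/2})\le\sqrt{\frac2\pi}\,\frac v{(1-2p)^2}+O(N^{-1/2}).$$

For $p=1/10$ this is below $0.12$ for large $N$. However, Proposition B.1 gives

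$$\liminf_{N\to\infty}\sqrt N\,\|\mathcal L(W)-\mathcal L(Z)\|_1\ge\frac1{12\sqrt v}>0.27.$$

These examples affect only the printed expressions. The theorem itself, inequality (1), holds with the constant in (5).
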